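# Sampling Twice: A Short Proof of the DQD Bound for Neural Networks Answering Range Aggregate Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Range aggregate queries (RAQs) can be answered approximately by a neural network that maps a query to its answer. The DQD bound of Zeighami, Shahabi and Sharan guarantees that an accurate network of a specified size exists for `COUNT` and `SUM` queries. Its proof interpolates a Lipschitz function on a grid and then appeals to VC theory. We give a short, self-contained proof that needs neither step. One elementary sampling inequality is applied twice: to the database, and to a small sample that is written into the network, one unit per point. The argument also strengthens the bound. For $d$-dimensional queries, the exponent of the network size drops from $d$ to $2$, and the failure probability no longer depends on $d$.

## 1 Introduction

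A range aggregate query (RAQ) counts the records that lie in a box, or sums one of their attributes. For example, a retailer may ask how many sales fell in a given period and price range. When an estimate is enough, the scan of the data can be replaced by a forward pass of a neural network whose input is the box.

Zeighami, Shahabi and Sharan [13] justified this approach with their *Data distribution and Query Dependent* (DQD) error bound. They compare both the network and the database with the expected query answer, and treat the two comparisons by different methods. For the network, they regard the expected answer as an arbitrary Lipschitz function and interpolate it on a grid. This requires a recursive choice of weights, an inclusion–exclusion bound on those weights, and an analysis of the network between grid points. For the database, they compute a pseudo-dimension and invoke a uniform convergence theorem.

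In this paper, we observe that one method handles both comparisons. The expected answer is an average, over records, of the function that says which queries match a record. In the example, a single sale contributes $1$ to every query that satisfies four linear inequalities. A small ReLU unit can test such inequalities, and an average is close to the average of a few samples. So the network can simply be a small second database.

The contributions are as follows.

- We prove the DQD bound in full from two elementary lemmas. The only outside tools are Jensen's inequality, Markov's inequality and Fubini's theorem.
- The same proof gives a network of size $\tilde O(d(1/\varepsilon+1)^2)$ for every data distribution, with two hidden layers as in [13].
- As a separate consequence of the construction, we obtain a worst-case error bound in every dimension.

Sec. 2 defines the problem, Sec. 3 states and proves the bound, Sec. 4 discusses related work and the origin of each ingredient, and Sec. 5 concludes.

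## 2 Problem Definition

**Problem Setting.** The setting is that of [13]. A database $D$ consists of $n$ independent records drawn from a distribution $\chi$ on $[0,1]^{\bar d}$. Put $d=2\bar d\ge 2$. The set of queries is
$$\mathcal Q=\{\mathbf q=(\mathbf c,\mathbf r)\in[0,1]^d:\ c_j+r_j\le 1\text{ for all }j\}.$$
For a record $\mathbf p$, define a function on $\mathcal Q$ by
$$h_{\mathbf p}(\mathbf q)=\begin{cases}1&\text{if }c_j\le p_j<c_j+r_j\text{ for all }j,\\0&\text{otherwise.}\end{cases}$$
Let $w(\mathbf p)=1$ for `COUNT`, and $w(\mathbf p)=p_m$ for `SUM` over the $m$-th attribute. The *query function* and its normalized expectation are
$$f_D=\sum_{\mathbf p\in D}w(\mathbf p)h_{\mathbf p},\qquad f=\frac1n\,\mathbb E[f_D]=\mathbb E_{\mathbf p\sim\chi}[w(\mathbf p)h_{\mathbf p}].$$
The Lipschitz constant $\rho$ of $f$, with respect to the 1-norm on queries, is called the *LDQ*. We write $W=f(\mathbf 0,\mathbf 1)$ for the value of $f$ at the full-range query. That query matches exactly the records in $[0,1)^{\bar d}$, and no query matches any other record. Hence $0\le f\le W\le 1$.

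**Neural Networks to Answer RAQs.** Networks use the activation $\sigma(x)=\max\{x,0\}$. As in [13], space is the number of bits in the parameters, and query time is the number of operations in a forward pass. The notation $\tilde O$ hides factors logarithmic in $d$ and in the inverse accuracy. It also hides the $O(\log n)$ bits of the output scale $n$, which [13] leaves implicit when passing from $f$ to $nf$.

**Notation.** The error in [13] is measured by $\|F\|_1=\int_{\mathcal Q}|F|$. We work with $\|F\|=\mathbb E_{\mathbf q}|F(\mathbf q)|$, where $\mathbf q$ is uniform on $\mathcal Q$. Since $\mathcal Q$ has volume at most $1$, we have $\|F\|_1\le\|F\|$.

## 3 DQD Bound for Neural Networks by Sampling

Sec. 3.1 states the bound and Sec. 3.2 contains the entire proof. Sec. 3.3 gives extensions that the proof does not use.

### 3.1 DQD Bound Statement

The following is Theorem 3.1 of [13], with its universal constants set to $3$ and $2$.

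**Theorem 3.1 (DQD Bound).** *Consider `COUNT` or `SUM` queries with LDQ $\rho$, and let $\varepsilon_1>0$. There is a neural network $\hat f$ with space and query time $\tilde O\big(d(3\rho d\,\varepsilon_1^{-1}+1)^d\big)$ such that, for all $\varepsilon_2>0$,*
$$\mathbb P_D\Big[\tfrac1n\|\hat f-f_D\|_1\ge\varepsilon_1+\varepsilon_2\Big]\le 2^{d+1}d\,\varepsilon_2^{-d}\exp(-\varepsilon_2^2n/2).$$

**A Stronger Bound.** The proof gives space and query time $\tilde O\big(d(W\varepsilon_1^{-1}+1)^2\big)$ and failure probability $2\exp(-\varepsilon_2^2n/2)$, for the larger norm $\|\cdot\|$. As in [13], the network is fixed before $D$ is drawn.

**Role of the LDQ.** The Lipschitz assumption is used once, at the end, to show that $W\le\rho$. The stronger bound therefore holds even when $f$ is discontinuous.

### 3.2 DQD Bound Proof

#### 3.2.1 Analysis Framework

We keep the decomposition of [13]:
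$$\tfrac1n\|\hat f-f_D\|\le\underbrace{\|\hat f/n-f\|}_{\text{approximation error }\Delta_a}+\underbrace{\|f_D/n-f\|}_{\text{sampling error }\Delta_s}.\tag{1}$$
Both terms are controlled by the next lemma.

**Lemma 3.2 (Sampling).** *Let $X_1,\dots,X_N$ be i.i.d. random functions from $\mathcal Q$ to $[0,1]$, jointly measurable in the outcome and the query, with pointwise mean $\bar X$. For every $\varepsilon>0$,*
$$\mathbb P\Big[\Big\|\frac1N\sum_{l=1}^N X_l-\bar X\Big\|\ge\varepsilon\Big]\le 2e^{-N\varepsilon^2/2}.$$

*Proof.* Let $Z=\sum_l(X_l-\bar X)$ and fix $\mathbf q$. Each term $Y=X_l(\mathbf q)-\bar X(\mathbf q)$ lies in $[-1,1]$ and has mean zero. Convexity gives $e^{\pm\varepsilon Y}\le\cosh\varepsilon\pm Y\sinh\varepsilon$, so $\mathbb E\,e^{\pm\varepsilon Y}\le\cosh\varepsilon\le e^{\varepsilon^2/2}$. By independence and $e^{|x|}\le e^x+e^{-x}$,
$$\mathbb E\,e^{\varepsilon|Z(\mathbf q)|}\le 2e^{N\varepsilon^2/2}.\tag{2}$$
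Jensen's inequality gives $e^{\varepsilon\|Z\|}\le\mathbb E_{\mathbf q}\,e^{\varepsilon|Z(\mathbf q)|}$, so averaging (2) over $\mathbf q$ yields $\mathbb E\,e^{\varepsilon\|Z\|}\le 2e^{N\varepsilon^2/2}$. By Markov's inequality, $\mathbb P[\|Z\|\ge N\varepsilon]\le 2e^{N\varepsilon^2/2-N\varepsilon^2}$. ∎

#### 3.2.2 Bounding Approximation Error

**Network Architecture.** Fix an integer $t\ge1$. For $\mathbf p\in[0,1)^{\bar d}$, put $z_j=\lfloor tp_j\rfloor$ and define the unit
$$g_{\mathbf p}(\mathbf q)=\sigma\Big(1-\sum_{j=1}^{\bar d}\big[\sigma(tc_j-z_j)+\sigma\big(z_j+1-t(c_j+r_j)\big)\big]\Big).$$
It has one inner neuron for each of the $d$ inequalities that define $h_{\mathbf p}$.

**Lemma 3.3 (One Unit per Record).** $\|g_{\mathbf p}-h_{\mathbf p}\|\le d/t$.

*Proof.* Suppose that, for every $j$, neither $c_j$ nor $c_j+r_j$ lies in $I_j=(z_j/t,(z_j+1)/t)$. Recall that $z_j\le tp_j<z_j+1$.

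- If $tc_j\le z_j$, then $c_j\le p_j$ holds and its neuron outputs $0$. Otherwise $tc_j\ge z_j+1$, so the inequality fails and its neuron outputs at least $1$.
- If $t(c_j+r_j)\ge z_j+1$, then $p_j<c_j+r_j$ holds and its neuron outputs $0$. Otherwise $t(c_j+r_j)\le z_j$, so the inequality fails and its neuron outputs at least $1$.

Hence $g_{\mathbf p}(\mathbf q)=h_{\mathbf p}(\mathbf q)$ for such queries. For uniform $\mathbf q$, the pair $(c_j,c_j+r_j)$ is distributed as two independent uniform numbers in $[0,1]$, sorted. It meets $I_j$ with probability at most $2/t$. So the two functions differ with probability at most $2\bar d/t=d/t$, and both take values in $[0,1]$. ∎

**Network Parameters.** If $W=0$, then $f=0$ and we take $\hat f=0$. Otherwise set
$$k=\lceil(6W/\varepsilon_1)^2\rceil,\qquad t=\lceil 3d/\varepsilon_1\rceil.$$
Let $\nu$ be the probability distribution on $[0,1)^{\bar d}$ with density $w/W$ relative to $\chi$. Then $f=W\,\mathbb E_{\mathbf s\sim\nu}[h_{\mathbf s}]$. Apply Lemma 3.2 to $k$ independent draws from $\nu$, with $\varepsilon=2/\sqrt k$. Since $2e^{-2}<1$, there exist points $\mathbf s^1,\dots,\mathbf s^k$ such that
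$$\Big\|\frac Wk\sum_{l=1}^k h_{\mathbf s^l}-f\Big\|\le\frac{2W}{\sqrt k}.\tag{3}$$
The network is
$$\hat f=\frac nk\cdot\frac{\lfloor tW\rfloor}{t}\sum_{l=1}^k g_{\mathbf s^l}.\tag{4}$$

**Proving the Bound.** To pass from the sum in (3) to $\hat f/n$, replace each $h_{\mathbf s^l}$ by $g_{\mathbf s^l}$ and then round $W$ down. The first change costs at most $Wd/t$ by Lemma 3.3. The second costs at most $1/t$, since each unit takes values in $[0,1]$. Therefore
$$\Delta_a\le\frac{2W}{\sqrt k}+\frac{Wd}{t}+\frac1t\le\varepsilon_1.\tag{5}$$
The network has two hidden layers and $O(kd)$ edges. Its hidden weights and biases are integers in $[-t,t]$, and all units share the output weight $n\lfloor tW\rfloor/(kt)$. It thus takes $O(kd)$ operations and $O(kd\log(2t)+\log n)$ bits, both of which are $\tilde O(kd)$.

#### 3.2.3 Bounding Sampling Error

Apply Lemma 3.2 to the $n$ functions $w(\mathbf p)h_{\mathbf p}$ for $\mathbf p\in D$. Their mean is $f$, so
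$$\mathbb P_D[\Delta_s\ge\varepsilon_2]\le 2e^{-n\varepsilon_2^2/2}.\tag{6}$$

#### 3.2.4 Completing the Proof

By (1) and (5), an error of at least $\varepsilon_1+\varepsilon_2$ forces $\Delta_s\ge\varepsilon_2$. Together with (6), this proves the stronger bound of Sec. 3.1. It remains to compare that bound with Theorem 3.1.

For the probability, (6) is at most the stated bound when $\varepsilon_2\le1$. When $\varepsilon_2>1$ the event is impossible, since $\Delta_s\le1$.

For the size, change $r_1$ from $1$ to $0$ in the full-range query. This moves the query a distance $1$ and changes $f$ from $W$ to $0$, so $W\le\rho$. As $d\ge2$,
$$k\le(6\rho/\varepsilon_1)^2+1\le(3\rho d/\varepsilon_1+1)^d.$$
This proves Theorem 3.1. ∎

### 3.3 Other Query Functions and Error Measures

The proof uses nothing about $w$ except that it is measurable with values in $[0,1]$. It therefore covers the sum of any such expression in the attributes.

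For $d\le3$, [13] also notes a version of the DQD bound in the norm $\|F\|_\infty=\sup_{\mathcal Q}|F|$. The network (4) gives a bound of this kind in every dimension, as proved in Appendix A.

**Proposition 3.4.** *Let the LDQ be $\rho$, let $\varepsilon_1>0$, and put $t=\lceil2(d\rho+1)/\varepsilon_1\rceil$. There is a network of the form (4) with $k=\lceil8(W/\varepsilon_1)^2\ln(4(t+1)^d)\rceil$ units (the zero network if $W=0$) such that, for all $\varepsilon_2>0$,*
$$\mathbb P_D\Big[\tfrac1n\|\hat f-f_D\|_\infty>\varepsilon_1+\varepsilon_2\Big]\le2(t+1)^de^{-n\varepsilon_2^2/2}.$$

## 4 Related Work

**Answering RAQs.** The theorem and the decomposition (1) are due to [13]. Our unit is a variant of the "g-unit" there, with thresholds placed at a sampled record instead of a grid vertex. That paper also proves an approximation theorem for arbitrary Lipschitz functions, a uniform sampling bound, and a result for `AVG`. The DQD bound does not require these statements, and we do not reprove them. Zeighami and Shahabi later studied lower bounds on model size [11] and distribution shift [12]. We know of no other published proof of the DQD bound.

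Estimating range counts from a random sample is classical [10], and sampling is an experimental baseline in [13]. What we add is that a weighted sample, written as a network, already meets the DQD bound.

**Neural Network Approximation.** Approximating an average of simple functions by sampling is Maurey's method [8], which Barron [3] applied to neural networks. Bailey, Ji, Telgarsky and Xian [2, Lemma 3.2] give a high-probability $L^2$ version that is close to Lemma 3.2. Inequality (2) is the standard argument of Hoeffding [7] and Azuma [1], and $L^p$ deviation bounds for empirical distribution functions appear in [5]. Appendix A uses the bracketing argument familiar from discrepancy theory [6].

One could also shorten [13] by substituting another approximation theorem for Lipschitz functions, such as the maximum-based interpolation of Beck, Jentzen and Kuckuck [4] or the quantized networks of Riegler et al. [9]. That route still needs a covering of the query space, a network that combines the local values, control of the weight precision, and a separate concentration argument for the database. Its network size also remains exponential in $d$. Here there is no covering, the units are simply added, the hidden weights are integers from the start, and the concentration lemma needed for the database also supplies the network.

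## 5 Conclusion

The DQD bound follows from one sampling inequality, used twice, and a ReLU unit that represents one record. The resulting network has size nearly linear in the dimension and does not need the Lipschitz assumption. Because this network stores a sample, the guarantee in the DQD bound does not by itself separate neural networks from sampling. It would be interesting to identify the distributions on which a network can be provably smaller than any equally accurate sample.

## A Proofs

### A.1 Proof of Proposition 3.4

If $W=0$, then $f_D$ is almost surely the zero function, so assume $W>0$. Let $G$ be the set of queries whose endpoints $c_j$ and $c_j+r_j$ are all multiples of $1/t$. Then $|G|\le(t+1)^d$.

By (2), Markov's inequality and a union bound, an average of $N$ functions as in Lemma 3.2 is within $\varepsilon$ of its mean on all of $G$, except with probability at most $2(t+1)^de^{-N\varepsilon^2/2}$. We use this twice.

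- For $k$ draws from $\nu$ and $\varepsilon=\varepsilon_1/(2W)$, the exceptional probability is at most $1/2$. So we can fix points with $\big|\frac Wk\sum_lh_{\mathbf s^l}-f\big|\le\varepsilon_1/2$ on $G$, and define $\hat f$ by (4).
- For the database, $|f_D/n-f|\le\varepsilon_2$ on $G$, except with the probability stated in the proposition. Assume that this inequality holds.

Given $\mathbf q\in\mathcal Q$, round its endpoints outward to obtain $\mathbf q^+\in G$ and inward to obtain $\mathbf q^-\in G$. If two endpoints cross, let $\mathbf q^-$ be an empty query. For $\mathbf p\in[0,1)^{\bar d}$, if $\mathbf p$ matches $\mathbf q^-$ then all inner neurons of $g_{\mathbf p}$ vanish at $\mathbf q$. If $\mathbf p$ does not match $\mathbf q^+$, one of them outputs at least $1$. Hence $g_{\mathbf p}(\mathbf q)$, like $h_{\mathbf p}(\mathbf q)$, lies between $h_{\mathbf p}(\mathbf q^-)$ and $h_{\mathbf p}(\mathbf q^+)$.

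It follows that $\frac Wk\sum_lg_{\mathbf s^l}(\mathbf q)$ is within $\varepsilon_1/2$ of the interval $[f(\mathbf q^-),f(\mathbf q^+)]$, and that $f_D(\mathbf q)/n$ is within $\varepsilon_2$ of it.

The part of the box of $\mathbf q^+$ outside the box of $\mathbf q^-$ is covered by at most $d$ slabs of the form $\{\mathbf p\in[0,1)^{\bar d}:a/t\le p_j<(a+1)/t\}$, with integers $0\le a<t$. Each slab is the box of a query at distance $1/t$ from an empty query, so $f$ is at most $\rho/t$ at that query. The interval therefore has length at most $d\rho/t$. Rounding $W$ costs at most a further $1/t$, so
$$\tfrac1n|\hat f(\mathbf q)-f_D(\mathbf q)|\le\frac{\varepsilon_1}2+\varepsilon_2+\frac{d\rho+1}{t}\le\varepsilon_1+\varepsilon_2.\qquad∎$$
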